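# Learning projection-closed classes on attribute and classification noise—The exact limit of noise estimation, and modular counting as the only obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well an unknown noise factor can be estimated, and when learning is possible, for every class of Boolean functions that is closed under fixing, negating and identifying variables. Inputs are uniformly distributed, and each attribute and the label are flipped independently with the same unknown probability $\eta<1/2$. Let $w$ be the power that members of the class can retain at arbitrarily high frequencies. For every fixed $R>(1-w)^{-1/2}$, an upper bound on $\eta$ that determines $1-2\eta$ within a factor $R$ can be found in polynomial time. For every fixed smaller $R$ and fixed $\eta>0$, exponentially many examples are necessary. If $w=0$, the class is learnable to each fixed accuracy in polynomial time with no information about $\eta$. If $w>0$, learning to a small constant error needs exponentially many examples even when $\eta>0$ is known.

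We also identify the cause of this difficulty. For every $n$, the class contains a symmetric function of $n$ variables with at least $wn/2$ sign changes, and the constant $1/2$ is optimal. Moreover, $w>0$ exactly when the class counts modulo the powers of some prime, up to errors of arbitrarily small density.

*Keywords:* Learning; Boolean functions; Attribute noise; Classification noise; Projections; Symmetric functions

## 1. Introduction

Linial et al. [10] showed that an $AC^0$ function can be learned under the uniform distribution from its low-frequency Fourier coefficients. Bshouty et al. [3] carried this method over to examples with attribute and classification noise of known strength. They also bounded the sample size from below in terms of a noisy distance between concepts, and deduced that parity functions cannot be learned efficiently under such noise.

Later work reduced the information given to the learner. Ohtsuki and Tomita [14] needed only an upper bound on the noise factor. Miyata et al. [12] obtained such a bound from the examples themselves, by measuring the decay of the power spectrum. Their method requires the spectrum of the target to be concentrated on low frequencies. For classification noise alone, the method of Laird [9] has no such requirement, but Miyata et al. point out that it does not carry over directly to attribute noise.

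This leaves two questions. Can some other method estimate the noise, or learn in spite of it, where the power spectrum fails? If not, what is it in a concept class that causes the failure?

This paper answers both questions for all classes that are closed under projections. The first answer depends on one number $w$, the power that members of the class can retain at arbitrarily high frequencies. The power spectrum determines $1-2\eta$ within any factor above $(1-w)^{-1/2}$ in polynomial time, and no method achieves a smaller factor with subexponentially many examples. For instance, for functions that test a linear equation modulo 3, the limit is exactly the factor 3. Learning to every fixed accuracy takes polynomial time when $w=0$ and exponentially many examples otherwise.

The second answer is a Ramsey-type theorem (Theorem 3). Every Boolean function with power $\epsilon$ at sufficiently high frequencies has a projection that is exactly symmetric and changes sign at an $\epsilon/2$ fraction of its levels. Furthermore, a class with $w>0$ contains symmetric functions that count, in an approximate sense, modulo the powers of a prime. Thus modular counting, of which the parity example of Bshouty et al. is the simplest case, is the only obstruction. Whether a class is learnable can be read off from its symmetric members alone.

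The condition $w=0$ is the uniform noise stability of Benjamini et al. [2]. It is known for halfspaces [2,15] and for polynomial threshold functions of bounded degree [7,8]. Mossel and Neeman [13] related a weaker form of stability to correlation with halfspaces after random restrictions. Banakh and Michno [1] studied influences in classes closed under identification of variables. Cheraghchi et al. [6] asked for a characterization of learnability under attribute noise in a different, distribution-free list-learning model. To our knowledge, neither of the two answers above has appeared before. Our random projections follow the random partition idea of Peres [15], and the proof of Theorem 3 uses a representation theorem of Candela and Szegedy [5].

The results have two restrictions. First, the accuracy is fixed, and the degree of the polynomial running time depends on the accuracy and on the class. Second, polynomial-size $AC^0$ is not itself projection-closed, because a projection can reduce the number of variables without reducing the circuit. The statements about single functions (Theorem 1 and Corollary 1) need no closure assumption.

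## 2. Definitions

We consider Boolean functions $f:\{0,1\}^n\to\{-1,1\}$. We write $x[i]$ for the $i$th bit of $x$, $|x|$ for its Hamming weight, and $\oplus$ for addition modulo 2. Norms and expectations over $\{0,1\}^n$ refer to the uniform distribution. A hypothesis $h$ is *$\epsilon$-good* for $f$ if $\Pr[h(x)\ne f(x)]\le\epsilon$. A concept class is a nonempty set $C=\bigcup_{n\ge1}C_n$, where $C_n$ consists of functions of $n$ variables.

A *substitution* is a map $\tau:\{0,1\}^s\to\{0,1\}^n$ such that each bit of $\tau(y)$ is $0$, $1$, $y[i]$ or $1-y[i]$ for some $i$. It is injective exactly when every $y[i]$ is used. The function $f\circ\tau$ is a *projection* of $f$. A class is *projection-closed* if it contains all projections of its members. Examples are:

- decision lists of bounded width;
- polynomial threshold functions of bounded degree;
- zero tests of polynomials of bounded degree over a fixed finite ring;
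- Boolean combinations of a bounded number of members of any projection-closed class.

A *symmetric* function has the form $x\mapsto a_{|x|}$ for a word $a_0,\dots,a_n$. A *sign change* is an index $j$ with $a_j\ne a_{j+1}$. Let $A_C(n)$ be the largest number of sign changes of a symmetric function in $C_n$.

For a prime $p$, we say that $C$ *counts modulo the powers of $p$* if there is an infinite sequence $a_0,a_1,\ldots\in\{-1,1\}$ with the following properties.

- **(C1)** For every $n$, the function $x\mapsto a_{|x|}$ belongs to $C_n$.
- **(C2)** The sign changes of the sequence have positive density.
- **(C3)** For every $\gamma>0$, the sequence agrees, outside a set of density at most $\gamma$, with a sequence whose period is a power of $p$.

## 3. Power spectrum of a concept class

Let $\chi_\alpha(x)=(-1)^{\sum_i\alpha[i]x[i]}$ and $\hat f(\alpha)=E[f\chi_\alpha]$. Then $f=\sum_\alpha\hat f(\alpha)\chi_\alpha$, and $\sum_\alpha\hat f(\alpha)^2=1$ for Boolean $f$. The *frequency* of $\alpha$ is $|\alpha|$. Put

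$$W_k(f)=\sum_{|\alpha|>k}\hat f(\alpha)^2,\qquad w(C)=\lim_{k\to\infty}\ \sup_{f\in C}W_k(f).$$

The supremum is nonincreasing in $k$, so the limit exists. We call $w=w(C)\in[0,1]$ the *residual power* of $C$. When $w=1$, we read $(1-w)^{-1/2}$ as $\infty$.

## 4. Learning from noisy examples

### 4.1. Noise model

We use the model of [12]. The oracle draws a uniform $x$ and flips each of the $n+1$ entries of $\langle x,f(x)\rangle$ independently with probability $\eta$, where $0\le\eta<1/2$. It returns the result $\langle\tilde x,\ell\rangle$. Throughout, we write

$$\rho=1-2\eta,\qquad T_\rho f=\sum_\alpha\rho^{|\alpha|}\hat f(\alpha)\chi_\alpha .$$

**Lemma 1** (Bshouty et al. [3], Ohtsuki and Tomita [14]). *The vector $\tilde x$ is uniform, and $E[\ell\chi_\alpha(\tilde x)]=\rho^{|\alpha|+1}\hat f(\alpha)$. Equivalently, $E[\ell\mid\tilde x]=\rho\,T_\rho f(\tilde x)$.* □

### 4.2. Quality of an upper bound

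A learner that relies on an upper bound $\eta'$ uses a sample whose size grows with $1/(1-2\eta')$ [9,14]. We therefore measure an upper bound by the loss in this quantity. For $R\ge1$, we call $\eta'$ an *$R$-tight upper bound* if

$$\frac{1-2\eta}{R}\le1-2\eta'\le1-2\eta .$$

## 5. Method for estimating the noise factor, and its limit

### 5.1. Estimation idea

Up to an arbitrarily small error, a member of $C$ has power between $1-w$ and $1$ at bounded frequencies. Noise multiplies every coefficient by at most $\rho$. Hence the amplification needed to restore power $1-w$ determines $\rho$ within a factor $(1-w)^{-1/2}$.

Conversely, we shall show that projections can spread power $w$ evenly over all Fourier coefficients. Attribute noise then erases this power almost completely. What remains looks like a constant function with a larger noise factor.

### 5.2. Procedure for estimating an upper bound

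The following procedure is a streamlined combination of the rescaling of Ohtsuki and Tomita [14] with the doubling of Laird [9] and Miyata et al. [12].

**Estimation procedure** $(k,b,\theta,\delta)$. Define

$$D=(n+1)^k,\qquad e_r=\theta b\,2^{-r(k+1)},\qquad m_r=\left\lceil 2De_r^{-2}\ln\frac{2^{r+1}D}{\delta}\right\rceil,$$

and start with round $r=1$.

**Step 1.** Request $m_r$ examples. For each $|\alpha|\le k$, let $c_\alpha$ be the empirical mean of $\ell\chi_\alpha(\tilde x)$. Put
$$S_r(t)=\Big(\sum_{|\alpha|\le k}c_\alpha^2\,t^{2|\alpha|+2}\Big)^{1/2}.$$

**Step 2.** If $S_r(2^r)<(1-\theta)b$, increase $r$ by one and return to Step 1.

**Step 3.** By bisection, find $t\in(0,2^r]$ with $(1-2\theta)b\le S_r(t)\le(1-\theta)b$.

**Step 4.** Output the value $\eta'$ given by $1-2\eta'=(1-3\theta)b/t$. Output also $h=\operatorname{sign}(P)$, where $P=\sum_{|\alpha|\le k}c_\alpha t^{|\alpha|+1}\chi_\alpha$.

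**Theorem 1.** *Let $0<b\le1$ and $0<\theta\le1/4$, and let $f$ be a Boolean function with $W_k(f)\le1-b^2$. With probability at least $1-\delta$, all of the following hold.*

1. *The procedure halts in time polynomial in $n$, $(n+1)^k$, $(2/\rho)^{k+1}$, $1/(\theta b)$ and $\log(1/\delta)$.*
2. *The value $\eta'$ is an $R$-tight upper bound for $R=1/((1-3\theta)b)$.*
3. *The error of $h$ is at most $2(1-b^2)+13\theta$.*

**Proof.** By Lemma 1 and the Hoeffding bound, with probability at least $1-\delta$, in every round $r$ the vector $(c_\alpha)$ is within Euclidean distance $e_r$ of $(\rho^{|\alpha|+1}\hat f(\alpha))_{|\alpha|\le k}$. Assume that this happens, and put

$$S(t)=\Big(\sum_{|\alpha|\le k}(\rho t)^{2|\alpha|+2}\hat f(\alpha)^2\Big)^{1/2}.$$

Then $S$ is strictly increasing, $S(1/\rho)\ge b$, and $|S_r(t)-S(t)|\le\theta b$ for $0\le t\le2^r$.

The procedure passes Step 2 no later than the first round with $2^r\ge1/\rho$, and in that round $2^r\le2/\rho$. The function $S_r$ is increasing, vanishes at $0$, and has Lipschitz constant at most $(k+1)2^{rk}\sqrt D$ on $[0,2^r]$. Thus the bisection succeeds within the stated time.

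The value $t$ found in Step 3 satisfies $(1-3\theta)b\le S(t)\le b$. The second inequality gives $\lambda:=\rho t\le1$, and hence $S(t)\le\lambda$. Therefore $(1-3\theta)b\le\rho t\le1$, which is the second assertion.

Finally, let $P_0=\sum_{|\alpha|\le k}\lambda^{|\alpha|+1}\hat f(\alpha)\chi_\alpha$. Since $\lambda\le1$, we have $E[fP_0]\ge\|P_0\|_2^2=S(t)^2$. It follows that

$$\|f-P_0\|_2^2\le1-S(t)^2\le1-b^2+6\theta .$$

Also $\|P-P_0\|_2\le\theta$. The error of $h$ is at most $\|f-P\|_2^2\le2(1-b^2+6\theta)+2\theta^2$, which gives the third assertion. □

### 5.3. Random projections

The next lemma turns residual power into a random member of the class that looks the same on every subcube. It is the basis of both the lower bounds and Theorem 3.

**Lemma 2.** *Let $C$ be projection-closed with residual power $w$. There are probability distributions $\mu_n$ on $C_n$, for $n\ge1$, such that:*

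*(i) if $g\sim\mu_n$ and $\tau:\{0,1\}^s\to\{0,1\}^n$ is an injective substitution, then $g\circ\tau\sim\mu_s$;*

*(ii) $w/2\le\Pr_{g\sim\mu_1}[g(0)\ne g(1)]\le1/2$.*

**Proof.** Let $f\in C_N$, and let $u=(u_1,\dots,u_s)$ have positive entries with sum at most $1/2$. Put each of the $N$ coordinates independently into block $B_i$ with probability $u_i$, and into no block with the remaining probability. Independently choose a uniform $x\in\{0,1\}^N$, and set

$$g(y)=f\Big(x\oplus\bigoplus_{i:\,y[i]=1}1_{B_i}\Big),\qquad y\in\{0,1\}^s .$$

The blocks are disjoint, so $g\in C_s$. Let $\mathcal P_u$ be the distribution of $g$. Let $Q(u)$ be the probability that $g$ does not depend on $y[1]$. There are three points to prove.

**(A) $Q$ is nonincreasing in each $u_j$.**

Condition on the blocks other than $B_j$, whose distribution does not involve $u_j$. Let $J$ be the set of coordinates outside them. Each coordinate of $J$ lies in $B_j$ independently with probability
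$$p=\frac{u_j}{1-\sum_{i\ne j}u_i}\le\frac12 .$$

For a Boolean function $a$ of $s-1$ variables, let $G_a(x)$ be the indicator that the restriction of $g$ to $y[j]=0$ equals $a$. The corresponding indicator for $y[j]=1$ is $G_a(x\oplus1_{B_j})$. Hence the conditional probability that the two restrictions are $a$ and $a'$ is

$$\sum_\alpha\hat G_a(\alpha)\,\hat G_{a'}(\alpha)\,(1-2p)^{|\alpha\cap J|},\tag{1}$$

where $\alpha$ is identified with its support.

If $j=1$, then $Q(u)$ is the expectation of the sum of (1) over the pairs with $a=a'$. If $j\ne1$, it is the expectation of $\sum_\alpha\hat G(\alpha)^2(1-2p)^{|\alpha\cap J|}$, where $G$ is the sum of $G_a$ over all $a$ that do not depend on $y[1]$. In both cases the powers of $1-2p\in[0,1]$ have nonnegative coefficients. This proves (A).

**(B) If $u'$ is obtained from $u$ by increasing $u_1$, then $\|\mathcal P_u-\mathcal P_{u'}\|_1\le2^{2^s}(Q(u)-Q(u'))$.**

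Here $\|\cdot\|_1$ is the sum of the absolute values of the entries. Regard $\mathcal P_u-\mathcal P_{u'}$ as a matrix $M(a,a')$ indexed by the restrictions to $y[1]=0$ and $y[1]=1$. By (1), $M$ is positive semidefinite, and its trace is $Q(u)-Q(u')$. Summing the inequality $|M(a,a')|\le(M(a,a)+M(a',a'))/2$ proves (B).

**(C) There is a scale at which $\mathcal P_u$ hardly depends on $u$.**

Fix an integer $r\ge2$. For $s\le r$ and $0<v\le1/(2r^2)$, let
$$\Delta_s(v)=Q(v,\dots,v)-Q(rv,\dots,rv),$$
with $s$ entries in each vector. Given $u\in[v,rv]^s$, raise the entries of $(v,\dots,v)$ to those of $u$ one at a time. At each step, permute the variables so that the changing entry comes first, and apply (B). By (A), the drop in $Q$ at each step is at most $\Delta_s(v)$. Therefore

$$\|\mathcal P_u-\mathcal P_{(v,\dots,v)}\|_1\le r\,2^{2^r}\Delta_s(v)\qquad\text{for all }u\in[v,rv]^s .\tag{2}$$

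Let $L=r^3\,2^{2^r}$ and $v_l=r^{-l-2}/2$ for $1\le l\le L$. For each $s$, the sum $\sum_l\Delta_s(v_l)$ telescopes and is at most $1$. So for every $f$ there is a scale $v=v_l$ with $\Delta_s(v)\le r/L$ for all $s\le r$. At this scale the right side of (2) is at most $1/r$. This proves (C).

We now choose $f$. Since $v_L$ depends only on $r$, we can take $k$ with $(1-2v_L)^k\le1/r$, and then $f\in C$ with $W_k(f)\ge w-1/r$. At the scale $v$ given by (C),

$$\Pr_{g\sim\mathcal P_{(v)}}[g(0)\ne g(1)]=\frac12\sum_\alpha\hat f(\alpha)^2\big(1-(1-2v)^{|\alpha|}\big).$$

This lies between $\frac12(w-1/r)(1-1/r)$ and $\frac12$.

Let $r\to\infty$ along a subsequence on which, for every $s$, the distribution $\mathcal P_{(v,\dots,v)}$ on the finite set $C_s$ converges. Call the limit $\mu_s$. Then (ii) holds.

For (i), let $g\sim\mathcal P_{(v,\dots,v)}$ have $n\le r$ variables. Composition with an injective substitution merges some blocks, discards others, and shifts $x$ by a union of blocks. The shifted point is still uniform and independent of the blocks. Thus $g\circ\tau\sim\mathcal P_u$ for some $u\in[v,rv]^s$, and (i) follows from (2). □

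### 5.4. Lower bounds

**Theorem 2.** *Let $C$ be projection-closed with residual power $w>0$. Fix $0<\eta<1/2$, and let $\Lambda=2/(1+\rho^2)>1$.*

*(a) Fix $1\le R<(1-w)^{-1/2}$. Consider a procedure that, for every target in $C_n$ and every noise factor, underestimates the noise factor with probability at most $1/3$. Suppose that at noise factor $\eta$, for every target in $C_n$, it outputs an $R$-tight upper bound within $m$ examples with probability at least $2/3$. Then $m=\Omega(\Lambda^n)$.*

*(b) Fix $0<\epsilon<w/4$. Suppose that a learner who knows $\eta$ outputs, for every target in $C_n$, an $\epsilon$-good hypothesis within $m$ examples with probability at least $2/3$. Then $m=\Omega(\Lambda^n)$.*

**Proof.** We first find a member of $C_n$ that the noise makes almost constant. We then use a two-point argument, as Bshouty et al. [3] do.

Let $g\sim\mu_n$, and let $w'\in[w,1]$ be twice the probability in Lemma 2(ii). Any two distinct points $y,y'$ are $\tau(0),\tau(1)$ for an injective substitution $\tau$. Hence $E[g(y)g(y')]=1-w'$, and so $E[\hat g(\alpha)^2]=w'2^{-n}$ for every $\alpha\ne0$. Consequently

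$$E[1-\hat g(0)^2]\ge w(1-2^{-n}),\qquad E\,\|T_\rho g-\hat g(0)\|_2^2\le\Lambda^{-n}.$$

Fix $0\le\beta<w$. For large $n$, the event $1-\hat g(0)^2>\beta$ has probability at least $(w-\beta)/2$. Thus some $g\in C_n$ satisfies

$$1-\hat g(0)^2>\beta,\qquad\|T_\rho g-\hat g(0)\|_2^2\le\frac{2\Lambda^{-n}}{w-\beta}.\tag{3}$$

Consider two oracles with uniform $\tilde x$ and conditional label means $U(\tilde x),V(\tilde x)\in[-\rho,\rho]$. Their Kullback–Leibler divergence is at most their $\chi^2$-divergence, which is $E[(U-V)^2/(1-V^2)]$. Suppose that the probability of an event determined by $m$ examples and internal randomness differs by $1/3$ under the two oracles. Pinsker's inequality then gives

$$m\,\|U-V\|_2^2\ge\tfrac29(1-\rho^2).\tag{4}$$

**(a)** Take $\beta=1-1/R^2$, so that $|\hat g(0)|<1/R$. The first oracle has target $g$ and noise factor $\eta$. The second has the constant target $\operatorname{sign}(\hat g(0))$, which is a projection of $g$. Its noise factor $\eta_1$ is given by $1-2\eta_1=\rho|\hat g(0)|$. If $\hat g(0)=0$, use instead the constant $1$ and $1-2\eta_1=\min(\rho/(2R),\Lambda^{-n})$.

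By Lemma 1 and (3), $\|U-V\|_2^2=O(\Lambda^{-n})$. Every $R$-tight upper bound for $\eta$ is smaller than $\eta_1$. So the procedure outputs such a value within $m$ examples with probability at least $2/3$ under the first oracle, and at most $1/3$ under the second. Now apply (4).

**(b)** Take $\beta=4\epsilon$. The average over $z$ of $\Pr_x[g(x)\ne g(x\oplus z)]$ is $(1-\hat g(0)^2)/2>2\epsilon$. Hence some $g'(x)=g(x\oplus z)$ is at distance more than $2\epsilon$ from $g$. The function $g'$ belongs to $C_n$, has the same mean as $g$, and also satisfies (3). No hypothesis is $\epsilon$-good for both. Apply (4) with $U=\rho T_\rho g$ and $V=\rho T_\rho g'$. □

## 6. Classes with positive residual power

We now determine which classes are subject to Theorem 2.

**Theorem 3.** *Let $C$ be projection-closed with residual power $w$.*

*(a) $A_C(n)\ge wn/2$ for every $n$, and $\limsup_nA_C(n)/n\le w$.*

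*(b) $w>0$ if and only if $C$ counts modulo the powers of some prime.*

The Appendix shows that both constants in (a) are optimal, and that (C3) cannot be replaced by exact periodicity.

Ramsey's theorem gives symmetric projections of any function of sufficiently many variables, but these projections may all be constant. The difficulty is to obtain symmetry and keep the sign changes. We shall represent the distributions $\mu_n$ on a tower of spaces with group actions. At each level of the tower, Ramsey's theorem supplies the symmetry, and a random arithmetic progression in the group restores the sign changes.

### 6.1. Representation of the random projections

Property (i) of Lemma 2 says that the $\mu_n$ are the marginals of a *cubic exchangeable* measure in the sense of Candela and Szegedy [5]. They describe such measures by compact nilspaces.

We use only the following properties of these nilspaces; see [5, Proposition 3.6] and [4, Section 2, in particular Lemma 2.5 and Proposition 2.7]. The space $X$ is the inverse limit of compact metrizable spaces $X_0,X_1,\dots$, where $X_0$ is a point. It has *step $k$* if $X=X_k$. Each $X_k$ is itself a nilspace of step $k$. For every $n\ge0$, each of these spaces has a Haar probability measure on maps $\kappa$ from $\{0,1\}^n$ into the space. We call $\kappa$ a *random $n$-cube*. The case $n=0$ gives a probability measure on the space itself.

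- **(N1)** If $\kappa$ is a random cube and $\tau$ is an injective substitution, then $\kappa\circ\tau$ is a random cube.
- **(N2)** For $k\ge1$, a compact metrizable abelian group $Z_k$ acts continuously on $X_k$, with orbit space $X_{k-1}$. The maps $X\to X_k\to X_{k-1}$ send random cubes to random cubes.
- **(N3)** The distribution of a random $n$-cube of $X_k$ is unchanged by adding a fixed map $y\mapsto z_0+\sum_iy[i]z_i$ with all $z_i\in Z_k$. If $n\le k$, it is unchanged by adding any fixed map $\{0,1\}^n\to Z_k$.

**Lemma 3** (Candela and Szegedy [5, Theorems 1.3 and 6.7]). *Every sequence $(\mu_n)$ with property (i) of Lemma 2 is a mixture of sequences $(\zeta_n)$ of the form*

$$\zeta_n(g)=E_\kappa\prod_{y\in\{0,1\}^n}\frac{1+g(y)\Phi(\kappa(y))}{2}.\tag{5}$$

*Here $X$ is a compact nilspace as above and $\Phi:X\to[-1,1]$ is a Borel map, both independent of $n$, and $\kappa$ is a random $n$-cube of $X$.* □

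We also need a standard consequence of (N1).

- **(N4)** If a Borel set $B$ has positive measure, then with positive probability all vertices of a random $n$-cube lie in $B$.

To see this, let $p_n$ be the probability in question. In a random $(n+M)$-cube, consider the $M$ faces whose last $M$ coordinates form a unit vector. By (N1), each face lies in $B$ with probability $p_n$, and any two of them do so with probability $p_{n+1}$. The Cauchy–Schwarz inequality gives $M^2p_n^2\le Mp_n+M(M-1)p_{n+1}$. Letting $M\to\infty$ gives $p_{n+1}\ge p_n^2$.

For a Borel map $\Phi$ from $X$ to a finite set $\Sigma$, we say that $g:\{0,1\}^n\to\Sigma$ *occurs in* $\Phi$ if $\Pr_\kappa[\Phi\circ\kappa=g]>0$.

**Lemma 4.** *Let $C$ be a projection-closed class that does not contain all Boolean functions. Then there are a nilspace $X$ of finite step and a Borel map $\Phi:X\to\{-1,1\}$ such that:*

- *every function that occurs in $\Phi$ belongs to $C$;*
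- *$\Pr[\Phi(\xi)\ne\Phi(\xi')]\ge w(C)/2$ for independent random points $\xi,\xi'$.*

**Proof.** Apply Lemma 3 to the distributions of Lemma 2. Almost every component of the mixture has $\zeta_n(C_n)=1$ for all $n$. Among these components, choose one for which $\Pr_{g\sim\zeta_1}[g(0)\ne g(1)]\ge w(C)/2$.

Let $\Phi_k$ be the conditional expectation of $\Phi$ on $X_k$. By martingale convergence, $\Phi_k\to\Phi$ in $L^1$. Hence (5) is the limit of the same expression with $\Phi_k$ in place of $\Phi$. If $k\ge n$, then (N3) allows us to average each vertex separately over $Z_k$, which replaces $\Phi_k$ by $\Phi_{k-1}$. Thus (5) remains true with $\Phi_{n-1}$ in place of $\Phi$. In particular, $g(0)$ and $g(1)$ are independent under $\zeta_1$.

Choose $n$ such that $C_n$ omits some function. If $|\Phi_{n-1}|<1$ on a set of positive measure, then (N4) gives $\zeta_n(g)>0$ for every $g$, a contradiction. So $|\Phi_{n-1}|=1$ almost everywhere. Since $|\Phi|\le1$, this forces $\Phi=\Phi_{n-1}$ almost everywhere. The pair $(X_{n-1},\Phi_{n-1})$, with $\Phi_{n-1}$ modified on a null set, has the required properties. □

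### 6.2. Construction of symmetric functions

**Lemma 5.** *Let $X$ be a nilspace of finite step, and let $\Phi$ be a Borel map from $X$ to a finite set $\Sigma$, with distribution $\pi$. For every $n\ge1$ there is a random word $a_0,\dots,a_n$ over $\Sigma$ such that:*

- *the function $y\mapsto a_{|y|}$ always occurs in $\Phi$;*
- *each pair $(a_j,a_{j+1})$ has distribution $\pi\times\pi$.*

**Proof.** We use induction on the step $k$, for all $\Sigma$ and $n$ simultaneously. If $k=0$, a constant word suffices. Let $k\ge1$ and $Z=Z_k$, and write $\bar\xi$ for the image of $\xi$ in $X_{k-1}$. Fix $\gamma>0$. The proof has three points.

**(A) Approximation along the orbits.**

For Borel maps $\varphi,\psi:Z\to\Sigma$, let $d(\varphi,\psi)$ be the Haar measure of the set on which they differ. This pseudometric space is separable. Translation is continuous in it, so the translates of any one map form a totally bounded set.

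Put $\Phi_\xi(z)=\Phi(\xi+z)$. By separability there are $\varphi_1,\dots,\varphi_L$ such that, with probability at least $1-\gamma$, the map $\Phi_\xi$ is at distance less than $\gamma$ from a translate of some $\varphi_b$. Let $\Phi'(\bar\xi)$ be the least such $b$, or $0$ if there is none. This condition is Borel and constant on orbits. It therefore defines a Borel map $\Phi':X_{k-1}\to\{0,\dots,L\}$.

For each $b\ge1$, choose a finite set $\Psi_b$ of translates of $\varphi_b$ such that every translate is within $\gamma$ of a member of $\Psi_b$. If $\Phi'(\bar\xi)=b\ge1$, color $\xi$ by the first $\psi\in\Psi_b$ with $d(\Phi_\xi,\psi)\le2\gamma$. Give all remaining points one extra color.

**(B) Symmetrization.**

By Ramsey's theorem, applied to subsets of each size up to $n$, there is an $N\ge n$ with the following property. For every coloring of $\{0,1\}^N$ with these colors, there is a set $I$ of $n$ coordinates such that the color of a vector supported in $I$ depends only on its weight.

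Apply the induction hypothesis to $\Phi'$ and $N$, obtaining a random word $b_0,\dots,b_N$. Call an outcome *good* if $b_0,\dots,b_n$ are all nonzero. Each letter has the distribution of $\Phi'$, so the outcome is good with probability at least $1-(n+1)\gamma$.

Fix a good outcome. By (N2), with positive probability a random $N$-cube $\kappa$ of $X$ satisfies $\Phi'(\overline{\kappa(y)})=b_{|y|}$ for all $y$. Apply the Ramsey property to the colors of the vertices of each such cube. There are only finitely many choices for $I$ and for the resulting colors, so one choice has positive probability. By (N1), there are $\psi_j\in\Psi_{b_j}$, for $0\le j\le n$, such that the set of $n$-cubes

$$\mathcal E=\{\kappa:\ d(\Phi_{\kappa(y)},\psi_{|y|})\le2\gamma\ \text{ for all }y\in\{0,1\}^n\}$$

has positive probability.

**(C) Restoration of the pair distribution.**

Draw $z,z'$ independently from the Haar measure of $Z$, and put

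$$a_j=\psi_j(z+jz').$$

Each $z+jz'$ is Haar distributed. So for every fixed $\kappa\in\mathcal E$, the equalities

$$\Phi\big(\kappa(y)+z+|y|z'\big)=a_{|y|}\qquad\text{for all }y\tag{6}$$

fail with probability at most $2^{n+1}\gamma$.

On the other hand, suppose that $(z,z')$ is such that $y\mapsto a_{|y|}$ does not occur in $\Phi$. By (N3), condition (6) then fails for almost every $\kappa$. Averaging over $\kappa\in\mathcal E$ and using Fubini's theorem, we see that such pairs $(z,z')$ have probability at most $2^{n+1}\gamma$.

Let $\pi_b$ be the distribution of $\varphi_b$, and let $\pi_0$ be arbitrary. The map $(z,z')\mapsto(z+jz',\,z+(j+1)z')$ is an automorphism of $Z^2$. Hence $(a_j,a_{j+1})$ has conditional distribution $\pi_{b_j}\times\pi_{b_{j+1}}$. For an outcome that is not good, draw the $a_j$ independently from the $\pi_{b_j}$, so that the same statement holds.

By induction, $b_j$ and $b_{j+1}$ are independent. Thus $(a_j,a_{j+1})$ has distribution $\pi'\times\pi'$, where $\pi'=E_\xi[\pi_{\Phi'(\bar\xi)}]$. The distribution $\pi$ is the average of the distributions of the maps $\Phi_\xi$. So $\pi'$ is within total variation distance $2\gamma$ of $\pi$.

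Altogether, the symmetric function of our word occurs in $\Phi$ with probability at least $1-(n+1+2^{n+1})\gamma$. Let $\gamma\to0$, and take a limit point of the resulting distributions on the finite set $\Sigma^{n+1}$. This limit has both required properties. □

### 6.3. Proof of Theorem 3

If $C$ contains all Boolean functions, then $w=1$ and the parity functions establish both assertions. Otherwise, let $(X,\Phi)$ be a pair as in Lemma 4 whose step $k$ is as small as possible.

**The lower bound in (a).** The random word of Lemma 5 has at least $wn/2$ sign changes in expectation. Its symmetric function always belongs to $C_n$.

**The upper bound in (a).** Let $a_0,\dots,a_N$ be the word of a member of $C_N$ with $A$ sign changes, and let $r\le N$. For $0\le i\le N-r$, the function $g_i(y)=a_{i+|y|}$ belongs to $C_r$. The Fourier formula for average sensitivity gives

$$\sum_\alpha|\alpha|\,\hat g_i(\alpha)^2=r\Pr[a_{i+J}\ne a_{i+J+1}],$$

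where $J$ is binomial with parameters $r-1$ and $1/2$. The average of the right side over $i$ is at least $r(A-r)/N$. For every $l$, the left side is at most $l+rW_l(g_i)$. Therefore

$$\sup_{f\in C}W_l(f)\ge\frac{A_C(N)-r}{N}-\frac lr .$$

Take the upper limit as $N\to\infty$, then let $r\to\infty$, and finally let $l\to\infty$.

**The equivalence (b).** Conditions (C1) and (C2), together with the upper bound just proved, imply $w>0$.

Conversely, let $w>0$. Then $\Phi$ is not almost everywhere constant, so $k\ge1$. Put $Z=Z_k$ and

$$H=\{z\in Z:\ \Phi(\xi+z)=\Phi(\xi)\text{ for almost all }\xi\}.$$

Translation is continuous in $L^1(X)$, so $H$ is a closed subgroup. If $H=Z$, then $\Phi$ agrees almost everywhere with a function on $X_{k-1}$, contrary to the choice of $k$. Hence some nontrivial character $\chi$ of $Z$ is trivial on $H$.

Let $p$ be a prime dividing the order of $\chi$, or any prime if that order is infinite. There is a homomorphism from $\langle\chi\rangle$ to the group of roots of unity of $p$-power order that sends $\chi$ to $e^{2\pi i/p}$. The latter group is divisible, so the homomorphism extends to the whole dual group of $Z$. By Pontryagin duality, the extension is evaluation at some $z\in Z$. Since $\chi(z)\ne1$, we have $z\notin H$.

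For $\xi\in X$, consider the sequence $a_j=\Phi(\xi+jz)$. We check the three conditions.

*(C1) holds for almost every $\xi$.* For almost every $\xi$ and all $n$, the set $B$ of points with the same initial word $a_0,\dots,a_n$ has positive measure. By (N4), a random $n$-cube lies in $B$ with positive probability. Adding the map $y\mapsto|y|z$ and using (N3) shows that $y\mapsto a_{|y|}$ occurs in $\Phi$.

*(C2) holds with positive probability.* The map $\xi\mapsto\xi+z$ preserves the measure. By Birkhoff's ergodic theorem, the density of sign changes exists almost everywhere. Its expectation is $\Pr[\Phi(\xi)\ne\Phi(\xi+z)]$, which is positive because $z\notin H$.

*(C3) holds for almost every $\xi$.* Let $K_l$ be the closed subgroup generated by $p^lz$. Every character is trivial on $K_l$ for large $l$. So the compact groups $K_l$ decrease to $\{0\}$, and they eventually lie in any given neighborhood of $0$.

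Let $\Phi^{(l)}$ be the sign of the average of $\Phi$ over $K_l$, with $\operatorname{sign}(0)=1$. By continuity of translation, $\Pr[\Phi^{(l)}\ne\Phi]\to0$. The sequence $\Phi^{(l)}(\xi+jz)$ has period dividing $p^l$. By Birkhoff's theorem, it differs from $(a_j)$ on a set of some density $d_l(\xi)$, and $E[d_l]\to0$. Fatou's lemma gives $\liminf_ld_l(\xi)=0$ almost everywhere.

Thus some $\xi$ satisfies all three conditions. This completes the proof of Theorem 3. □

Theorem 3 also has a form that does not mention classes. Our proof gives no explicit bound on the number $k$ in it.

**Corollary 1.** *For every $\epsilon>0$ and $n$ there is a $k$ with the following property. Every Boolean function $f$ with $W_k(f)\ge\epsilon$ has a symmetric projection on $n$ variables with at least $\epsilon n/2$ sign changes.*

**Proof.** Otherwise, choose a counterexample $f_k$ for every $k$. The projections of these functions form a projection-closed class with residual power at least $\epsilon$. By Theorem 3(a), some $f_k$ has a projection of the required kind, a contradiction. □

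### 6.4. Combination of the estimation procedure and the structure theorem

In the following theorem, "polynomial time" refers to a procedure that has no information about $\eta$. With probability at least $1-\delta$, it must answer correctly in time polynomial in $n$, $1/(1-2\eta)$ and $\log(1/\delta)$. The procedure and the polynomial may depend on $C$ and on the fixed value of $R$ or $\epsilon$.

**Theorem 4.** *Let $C$ be a projection-closed class with residual power $w$, and consider the noise model of Section 4.1.*

*For every fixed $R>(1-w)^{-1/2}$, an $R$-tight upper bound can be found in polynomial time. For every fixed $1\le R<(1-w)^{-1/2}$ and $0<\eta<1/2$, finding one requires $2^{\Omega(n)}$ examples.*

*Moreover, the following conditions are equivalent.*

1. *For every fixed $\epsilon>0$, the class is learnable to error $\epsilon$ in polynomial time.*
2. *For every fixed $R>1$, an $R$-tight upper bound can be found in polynomial time.*
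3. *For some known $\eta\in(0,1/2)$ and every fixed $\epsilon>0$, the class is learnable to error $\epsilon$ from $2^{o(n)}$ examples, with unlimited computation.*
4. *$w=0$.*
5. *$A_C(n)=o(n)$.*
6. *$C$ does not count modulo the powers of any prime.*

**Proof.** Given $R>(1-w)^{-1/2}$, choose $b$ and $\theta$ with $b^2<1-w$ and $(1-3\theta)b\ge1/R$. Then choose $k$ such that $W_k(f)\le1-b^2$ for all $f\in C$, and apply Theorem 1. The lower bound is Theorem 2(a). In particular, conditions 2 and 4 are equivalent.

If $w=0$, Theorem 1 with $b^2=1-\epsilon/4$ and $\theta=\epsilon/26$ gives condition 1. Condition 1 implies condition 3, which implies condition 4 by Theorem 2(b). Conditions 4, 5 and 6 are equivalent by Theorem 3. □

Condition 5 can be easy to check. For example, a symmetric polynomial threshold function of degree $d$ has at most $d$ sign changes, by the symmetrization of Minsky and Papert [11]. This fact alone recovers the qualitative form of the stability theorems of [7,8].

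## 7. Conclusion

For projection-closed classes under the uniform distribution, the power spectrum determines the noise factor as tightly as any method that uses subexponentially many examples. The limiting factor is $(1-w)^{-1/2}$. Either the class can be learned to each fixed accuracy in polynomial time with no information about the noise, or it counts modulo the powers of a prime and needs exponentially many examples even when the noise is known. It remains open to find an explicit bound in Corollary 1, which would make the degree of the running time explicit in terms of $A_C(n)$.

## Appendix. Sharpness of Theorem 3

**A.1. The constants.** Let $q$ be a prime and $F:\mathbb Z_q\to\{-1,1\}$. Let $C$ consist of all functions $f(x)=F(c_0+\sum_ic_ix[i])$ with $c_i\in\mathbb Z_q$. We claim that $w(C)=1-(EF)^2$.

Suppose that $s$ of the coefficients $c_1,\dots,c_n$ are nonzero, and expand $F$ in the characters of $\mathbb Z_q$. For $t\ne0$, the power spectrum of $e^{2\pi it\sum_jc_jx[j]/q}$ is a product distribution. In it, each of these $s$ coordinates appears with probability at least $\sin^2(\pi/q)$. Hence, for fixed $k$, we have $Ef\to EF$ and $W_k(f)\to1-(EF)^2$ uniformly as $s\to\infty$. On the other hand, $W_k(f)\le1-(Ef)^2$ always holds, and $W_k(f)=0$ if $s\le k$. This proves the claim.

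For $q=3$ and nonconstant $F$, we get $w=8/9$, which gives the factor 3 mentioned in the Introduction. For $q=2$ and nonconstant $F$, we get $w=1$ and $A_C(n)=n$. So the upper bound in Theorem 3(a) is attained.

Now let $q$ be odd, and let $F$ be the Legendre symbol, modified so that $F(0)=1$. Then $w=1-q^{-2}$. For $c\ne0$, the unmodified symbol has autocorrelation $-1$, so $\sum_uF(u)F(u+c)\ge-3$.

A symmetric member of $C$ with $n\ge q^2$ variables has $q$ variables with a common coefficient $c$. By fixing the other variables, we see that any $q+1$ consecutive letters of its word have the form $F(u),F(u+c),\dots,F(u+qc)$. They contain at most $(q+3)/2$ sign changes. Thus
$$\limsup_n\frac{A_C(n)}{n}\le\frac12+\frac{3}{2q}.$$
Letting $q\to\infty$ shows that the constant $1/2$ cannot be increased.

**A.2. Exact periodicity can fail.** Let $\nu$ be the 2-adic valuation. Let $C$ consist of the functions $(-1)^{\nu(L(x))}$, where $L(x)=c_0+\sum_ic_ix[i]$ has integer coefficients and no zero on the cube. This class is projection-closed. It counts modulo the powers of 2, with $a_j=(-1)^{\nu(j+1)}$.

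Suppose that a nonconstant sequence $(a_j)$ of period $q$ satisfies (C1). Let $L$ represent its symmetric function for a very large $n$. Then $c_1,\dots,c_n$ are nonzero, and every restriction that leaves at least $q$ variables free is nonconstant.

First suppose that $c_1,\dots,c_n$ have more than $q$ distinct valuations, and let $c_1$ have the least valuation $v$. Keep free $q$ variables whose coefficients have larger valuation. Set all other variables except $x[1]$ to zero, and choose $x[1]$ so that the constant term has valuation at most $v$. This restriction is constant, a contradiction.

Otherwise, let $e=\nu(q)+2$. Since $n$ is large, some $2^e+q$ coefficients have the same valuation $v$ and the same residue $2^vu$ modulo $2^{v+e}$, where $u$ is odd. Set the other variables to zero. The restriction is nonconstant, so $c_0=2^vc'$ for an integer $c'$. At weight $j$ we then have $L/2^v\equiv c'+uj\pmod{2^e}$.

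Choose $j<2^e$ with $c'+uj\equiv2^{e-1}\pmod{2^e}$. The valuation of $L$ is $v+e-1$ at weight $j$ and $v+e-2$ at weight $j+q$. Hence $a_j\ne a_{j+q}$, again a contradiction. □

## References

[1] D. Banakh, K. Michno, Boolean PCSPs through the lens of Fourier analysis, arXiv:2604.22742, 2026.

[2] I. Benjamini, G. Kalai, O. Schramm, Noise sensitivity of Boolean functions and applications to percolation, Publications Mathématiques de l'IHÉS 90 (1999) 5–43.

[3] N.H. Bshouty, J.C. Jackson, C. Tamon, Uniform-distribution attribute noise learnability, Information and Computation 187 (2) (2003) 277–290.

[4] P. Candela, D. González-Sánchez, B. Szegedy, On $\mathbb F_2^\omega$-affine-exchangeable probability measures, arXiv:2203.08915, 2022.

[5] P. Candela, B. Szegedy, Nilspace factors for general uniformity seminorms, cubic exchangeability and limits, Memoirs of the American Mathematical Society 287 (2023); arXiv:1803.08758.

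[6] M. Cheraghchi, E. Grigorescu, B. Juba, K. Wimmer, N. Xie, List learning with attribute noise, in: Proc. AISTATS 2021; arXiv:2006.06850.

[7] I. Diakonikolas, P. Raghavendra, R.A. Servedio, L.-Y. Tan, Average sensitivity and noise sensitivity of polynomial threshold functions, SIAM Journal on Computing 43 (2014) 231–253.

[8] P. Harsha, A. Klivans, R. Meka, Bounding the sensitivity of polynomial threshold functions, Theory of Computing 10 (2014) 1–26.

[9] P.D. Laird, Learning from Good and Bad Data, Kluwer Academic, 1988.

[10] N. Linial, Y. Mansour, N. Nisan, Constant depth circuits, Fourier transform, and learnability, Journal of the ACM 40 (1993) 607–620.

[11] M. Minsky, S. Papert, Perceptrons, MIT Press, 1969.

[12] A. Miyata, J. Tarui, E. Tomita, Learning Boolean functions in $AC^0$ on attribute and classification noise—Estimating an upper bound on attribute and classification noise, Theoretical Computer Science 412 (2011) 4650–4660.

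[13] E. Mossel, J. Neeman, Noise stability and correlation with half spaces, arXiv:1603.01799, 2016.

[14] K. Ohtsuki, E. Tomita, An algorithm for learning a certain Boolean function from noisy data, Technical Report UEC-TR-CAS2, The University of Electro-Communications, 2000 (in Japanese; described in [12]).

[15] Y. Peres, Noise stability of weighted majority, arXiv:math/0412377, 2004.
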